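\documentclass[12pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{step}{Step}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\Perp}{\perp\!\!\!\perp}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{\textsc{On the Leverage Threshold for Testing Independence in Fixed-Design Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sen and Sen check a linear model by applying the Hilbert--Schmidt independence criterion to its predictors and residuals. We determine how large the model can be before no test detects dependence of the errors on the predictors at the rate $n^{-1/2}$. The design is fixed, the mean is correctly specified, the errors obey a known exponential moment bound, and dependence is measured by the square root of the criterion with Gaussian kernels. In the worst case over designs with maximal leverage at most $h$, the minimax separation is of order $n^{-1/2}+h^{\{1+o(1)\}/(2h)}$ as $h\to0$. For $h=\lambda\log\log n/\log n$, the rate $n^{-1/2}$ is attainable on all such designs if and only if $\lambda<1$. Under a variance bound alone, the threshold is determined up to a constant factor. The lower bound comes from a mixture of alternatives that coincides exactly with a mixture of Gaussian null models. The upper bound comes from a corrected statistic that applies to every design. The uncorrected statistic, with a non-random cut-off, can lose the rate $n^{-1/2}$ as soon as $n^{1/2}h\to\infty$.
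\end{abstract}

\section{Introduction}\label{sec:intro}
Let a response $Y$ and a $d_0$-dimensional predictor $X$ be related by
\[
Y=m(X)+\eta,\qquad \E(\eta\mid X)=0,
\]
and let $\mathcal M=\{g(x)^\T\beta:\beta\in\R^d\}$ be a linear model for $m$. \citet{SS14} test
\[
H_0:\ X\Perp\eta,\quad m\in\mathcal M,
\]
by computing the Hilbert--Schmidt independence criterion \citep{Gretton08} of the predictors and the least squares residuals. For fixed $d$, their statistic $T_n$ has order $n^{-1}$ under $H_0$, and otherwise estimates a population quantity $\theta$. Thus $\theta^{1/2}$ is resolved on the scale $n^{-1/2}$, which is the optimal scale for estimating it even when the errors are observed \citep{CKS26}. They observe that the method also applies to fixed predictors, where it checks whether the law of the error changes with $x$. We ask how far the rate $n^{-1/2}$ can be carried, by any test, as the linear model grows.

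\citet{XH21} extended the method to distance covariance, and \citet{EVK08} studied a related test in nonparametric regression. With many regressors, the empirical distribution of the residuals has a bias of order $d/n$, which matters once $d$ reaches $n^{1/2}$; see \citet{Portnoy86} and \citet{Mammen96}. For error variances and their products this bias can be removed even when $d$ is proportional to $n$ \citep{CJN18,KSS20,AS23}. A test of independence, however, involves the whole error distribution.

Corrections of higher order are available in panel models with a specified likelihood. With $J$ observations per unit, \citet{BJW26} obtain root-$n$ inference when the number of units is $o(J^q)$, for any fixed $q$; see also \citet{BDPW26}. We know of no corresponding result for unknown error laws and arbitrary designs, nor of a lower bound showing where such corrections must stop in the present problem.

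In this paper we give both, for fixed designs and Gaussian kernels. Let $\rho(n,h)$ be the smallest value of $\theta^{1/2}$ that can be detected on every design with maximal leverage at most $h$, when the mean is correctly specified. If the leverages are equal, their common value is $d/n$. Under an exponential moment bound on the errors we prove that, for every $0<a<1$,
\begin{equation}\label{eq:main}
c\,\{n^{-1/2}+(ch)^{1/(2h)}\}\ \le\ \rho(n,h)\ \le\ C_a\,\{n^{-1/2}+h^{a/(2h)}\}.
\end{equation}
The limit of root-$n$ testing is therefore $h=\log\log n/\log n$, with constant one. For designs with equal leverages this permits almost $n\log\log n/\log n$ regressors. The gain requires a correct mean: against all the alternatives of \citet{SS14} the corresponding rate is $n^{-1/2}+h$, and their statistic attains it.

The lower bound builds on moment matching \citep{LNS99}, in the exact form familiar from binomial mixtures \citep{TKV17}. The additional difficulty is that one of the two mixtures must consist entirely of models with identically distributed errors. The upper bound starts from the known idea of estimating the terms of a Taylor series from independent subsamples \citep{JH20,KL23}. We obtain the subsamples from the solution of the Kadison--Singer problem \citep{MSS15}. By itself this loses a constant factor in the exponent of \eqref{eq:main}. We recover that factor by iterating the leave-out construction of \citet{KSS20} and \citet{AS23} within each subsample, and control the resulting sums by an inequality of \citet{MS12}.

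Section~\ref{sec:hsic} recalls the criterion. Section~\ref{sec:results} states the results, and Section~\ref{sec:method} constructs the corrected statistic. Appendix A collects the facts about designs and graph sums that we need, and Appendix B proves the main results.

\section{The independence criterion for a fixed design}\label{sec:hsic}
A design consists of points $x_1,\ldots,x_n\in\R^{d_0}$ and the $n\times d$ matrix $G$ with rows $g(x_i)^\T$, assumed to have rank $d$. The dimensions $d_0$ and $d$ are unrestricted. Put $u_i=(G^\T G)^{-1/2}g(x_i)$. The projection onto the column space of $G$ is $\Pi=(u_i^\T u_j)$, and the leverages are $\Pi_{ii}=\|u_i\|^2$. We observe
\[
Y_i=m_i+\eta_i\qquad(i=1,\ldots,n),
\]
where $m_i=m(x_i)$ and the errors are independent with mean zero. The law of $\eta_i$ may depend on $x_i$ in any way. We identify $m$ with the vector $(m_i)$, so that $m\in\mathcal M$ means $\Pi m=m$. The residuals are $e=Y-\Pi Y$. The errors about the best linear approximation are $\eps=Y-\Pi m$, which equal $\eta$ when $m\in\mathcal M$.

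We use the kernels $k(x,x')=\exp(-\|x-x'\|^2)$ and $l(y,y')=\exp\{-(y-y')^2\}$, as in the numerical work of \citet{SS14}. In the reproducing kernel Hilbert space of $k$, let
\[
\kappa_i=k(x_i,\cdot)-n^{-1}\sum_{j=1}^n k(x_j,\cdot),\qquad\text{so that}\quad \|\kappa_i\|\le2,\quad \sum_{i=1}^n\kappa_i=0 .
\]
Let $\Phi(y)$ be the function $t\mapsto e^{\ii ty}$ in $L_2(\omega)$, where $\omega=N(0,2)$, and regard this space as a real Hilbert space. Then $\langle\Phi(y),\Phi(y')\rangle=l(y,y')$, and
\begin{equation}\label{eq:deriv}
\|\Phi^{(s)}(y)\|^2=\int t^{2s}\,d\omega(t)=(2s)!/s!\le4^ss!\qquad(s=0,1,\ldots).
\end{equation}
The criterion for the pair $(x_i,\eps_i)$, with $i$ drawn uniformly, is
\[
\theta=\|\Gamma\|^2,\qquad \Gamma=n^{-1}\sum_{i=1}^n\kappa_i\otimes\E\{\Phi(\eps_i)\}.
\]
The statistic of \citet{SS14} is $T_n=\|\hat\Gamma_0\|^2$, where $\hat\Gamma_0=n^{-1}\sum_i\kappa_i\otimes\Phi(e_i)$.

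\section{Main results}\label{sec:results}
\subsection{The testing problem}
For a fixed design, $H_0$ states that $m\in\mathcal M$ and that the $\eta_i$ have a common law. It implies that $\Gamma=0$. Following \citet{SS14}, we write $H_1$ for the alternative in which only the common law fails, $H_2$ for that in which only $m\in\mathcal M$ fails, and $H_3$ for that in which both fail. One of the following conditions, with a known $\sigma>0$, is imposed under every hypothesis.

\begin{condition}\label{c:var}
$\E(\eta_i^2)\le\sigma^2$ for all $i$.
\end{condition}
\begin{condition}\label{c:exp}
$\E\{\exp(|\eta_i|/\sigma)\}\le2$ for all $i$.
\end{condition}

Fix $0<\alpha\le1/4$. Call $\rho>0$ detectable on a design if some test, possibly randomized, has rejection probability at most $\alpha$ throughout $H_0$, and at least $1-\alpha$ at every member of $H_1$ with $\theta^{1/2}\ge\rho$. For $n\ge2$ and $1/n\le h\le1$, define
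\[
\rho(n,h)=\sup\,\inf\{\rho:\rho\text{ is detectable}\},
\]
where the supremum is over designs with $n$ points and $\max_i\Pi_{ii}\le h$. Define $\bar\rho(n,h)$ in the same way, with $H_1\cup H_2\cup H_3$ in place of $H_1$.

Positive constants $c$ and $C$ may change from line to line. They depend only on $\sigma$, $\alpha$ and the number $a$ in Theorem~\ref{thm:upper}. The symbol $\asymp$ denotes equality up to constant factors.

\subsection{The leverage threshold}
\begin{theorem}\label{thm:lower}
Under either Condition~\ref{c:var} or Condition~\ref{c:exp},
\[
\rho(n,h)\ge c\,\{n^{-1/2}+(ch)^{1/(2h)}\}.
\]
The bound already holds for designs with $x_i=i/n$ and piecewise constant regression functions, and with Gaussian errors under $H_0$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that either
\begin{enumerate}
\item[(a)] Condition~\ref{c:exp} holds and $0<a<1$; or
\item[(b)] Condition~\ref{c:var} holds and $a=a_0$, a sufficiently small positive universal constant.
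\end{enumerate}
For every design with $\max_i\Pi_{ii}\le h$ there is a statistic $\hat\Gamma$ such that, whenever $m\in\mathcal M$,
\begin{equation}\label{eq:risk}
\E\|\hat\Gamma-\Gamma\|\le C\,\{n^{-1/2}+h^{a/(2h)}\}.
\end{equation}
Consequently $\rho(n,h)\le C\{n^{-1/2}+h^{a/(2h)}\}$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $h_n=\lambda\log\log n/\log n$, where $\lambda>0$ is fixed and $n\to\infty$. Under Condition~\ref{c:exp},
\[
\rho(n,h_n)\asymp n^{-1/2}\quad\text{if and only if}\quad\lambda<1,
\]
and $\rho(n,h_n)=n^{-1/(2\lambda)+o(1)}$ for $\lambda\ge1$. Under Condition~\ref{c:var}, the relation $\rho(n,h_n)\asymp n^{-1/2}$ holds for $\lambda<a_0$ and fails for $\lambda\ge1$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:upper} needs no bound on $\beta$, no error density and no smoothness of the error law in $x$. The alternatives used for the second term in Theorem~\ref{thm:lower} vary irregularly with $x$. We do not know whether the constant one in Corollary~\ref{cor:threshold} is also attainable under Condition~\ref{c:var}.
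\end{remark}

\begin{remark}
For independent and identically distributed pairs $(X_i,Y_i)$, Theorem~\ref{thm:upper} applies conditionally on the predictors, provided that the moment condition holds conditionally. In that case $\Gamma$ is a sample covariance of bounded Hilbert space elements, so it is within $O_p(n^{-1/2})$ of its population version. Theorem~\ref{thm:lower} is a statement about fixed designs only.
\end{remark}

\subsection{The uncorrected statistic}
The next result describes what $T_n$ achieves. It also shows that Theorem~\ref{thm:upper} cannot be extended to mis-specified means.

\begin{proposition}\label{prop:plain}
Suppose that Condition~\ref{c:var} or Condition~\ref{c:exp} holds.
\begin{enumerate}
\item[(a)] For every design and every $m$, $\E|T_n^{1/2}-\theta^{1/2}|\le C(n^{-1/2}+d/n)$. Moreover, $\bar\rho(n,h)\asymp n^{-1/2}+h$.
\item[(b)] Let $h=h_n\le1/2$ and $n^{1/2}h\to\infty$. There are designs with leverages at most $h$, and members of $H_1$ with $\theta^{1/2}\ge ch$, against which every level $\alpha$ test that rejects when $T_n$ exceeds a non-random cut-off has power tending to zero.
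\end{enumerate}
\end{proposition}

In particular, $T_n$ detects every fixed separation when $d/n\to0$. If $d/n$ tends to a positive limit, however small, every test can fail against one fixed pair of error laws. The example below uses characteristic functions with gaps, a classical source of non-uniqueness in recovering a function up to translation; see \citet{JK03}.

\begin{example}
Fix an integer $J\ge1$, let $n$ be a multiple of $2J$, and let $x_i=i/n$. Fit one mean to each consecutive group of $J$ points in $(0,1/2]$, and one more to the remaining points. Thus $d/n\to1/(2J)$.

The density $f(y)\propto\{\sin(y/4)/y\}^4$ has finite variance, and its characteristic function $\hat f$ vanishes outside $[-1,1]$. With $L=J+2$, the functions $f_\pm(y)=f(y)\{1\pm\cos(Ly)\}$ are distinct symmetric densities, and
\[
\hat f_\pm(t)=\hat f(t)\pm\{\hat f(t-L)+\hat f(t+L)\}/2 .
\]
Under the null, all errors have density $f_+$. Under the alternative, those with $x_i\le1/2$ have density $f_-$. By \eqref{eq:kbar} below, $\theta$ is then bounded away from zero as $n\to\infty$.

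Draw the group means independently from $f$. The responses in a group of size $J$ have characteristic function $\hat f(\sum_jt_j)\prod_j\hat f_\pm(t_j)$. This vanishes unless $|\sum_jt_j|\le1$ and $|t_j-k_jL|\le1$ for some $k_j\in\{-1,0,1\}$. In that case $L|\sum_jk_j|\le J+1$, so $\sum_jk_j=0$ and an even number of the $k_j$ are non-zero. The two signs therefore give the same distribution. Hence every level $\alpha$ test has power at most $\alpha$ for some $\beta$, at every such $n$. After a change of scale, both laws satisfy Condition~\ref{c:var}.
\end{example}

\section{The corrected statistic}\label{sec:method}
For each $i$ we construct, without using $Y_i$, an unbiased estimator of the polynomial $\tau\mapsto(m_i-\tau)^K$. In case (a) of Theorem~\ref{thm:upper}, the degree $K$ is close to $1/h$. This polynomial is then used to extrapolate from an observable value $\Phi(Y_i-\tau)$ to $\Phi(Y_i-m_i)$.

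Write $A_S=\sum_{j\in S}u_ju_j^\T$ for a set of indices $S$. In case (a), choose $\delta\le1/2$ such that $1/\delta$ is a power of two and $1-3\delta>a$. In case (b), put $\delta=1/2$. We may assume that $h$ is smaller than a constant depending on $\delta$ and $\sigma$. Indeed, $\|\Gamma\|\le2$, so for larger $h$ the statistic $\hat\Gamma=0$ satisfies \eqref{eq:risk}.

\begin{step}
Let $B$ be the power of two with $\delta^2/1600<Bh\le\delta^2/800$. By Lemma~\ref{lem:split}, divide $\{1,\ldots,n\}$ into $B$ cells, each of whose matrices $A_S$ lies between $e^{-\delta}I/B$ and $e^{\delta}I/B$. Collect the cells into $N=\delta B$ blocks of $1/\delta$ cells each; $N$ is even for small $h$. Put
\[
r=\lfloor e^{-\delta}(1-\delta)/(Nh)\rfloor\ \text{ in case (a)},\qquad r=1\ \text{ in case (b)},\qquad K=r(N-1).
\]
\end{step}

\begin{step}
In a block $b$, let $S'$ be one cell and let $S$ be the union of the others. Fit the model on $S'$, obtaining
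\[
\tilde m_i=\sum_{k\in S'}v_{ik}Y_k,\qquad v_{ik}=u_i^\T A_{S'}^{-1}u_k,\qquad Z_j=Y_j-\tilde m_j\quad(j\in S).
\]
\end{step}

\begin{step}
For $T\subset S$ with $|T|<r$, let $w^T_{ij}=u_i^\T A_{S\setminus T}^{-1}u_j$, and write $w_{ij}=w_{ij}^\varnothing$. For $i\notin b$, put $U_{i0}=1$ and
\[
U_{iq}=\sum_{\substack{j_1,\ldots,j_q\in S\\ \text{distinct}}}\ \prod_{p=1}^q w^{\{j_1,\ldots,j_{p-1}\}}_{ij_p}Z_{j_p}\quad(1\le q\le r),\qquad
\psi_{ib}(\tau)=\sum_{q=0}^r\binom rq(\tilde m_i-\tau)^{r-q}U_{iq}.
\]
Also compute the least squares prediction $\hat m_{ib}=\sum_{j\in S}w_{ij}Y_j$.
\end{step}

\begin{step}
Let $\psi_i$ be the product of the $\psi_{ib}$, and $\tau_i$ the median of the $\hat m_{ib}$, over the $N-1$ blocks not containing $i$. With $f_i(\tau)=\Phi(Y_i-\tau)$, define
\begin{equation}\label{eq:F}
F_i(\tau)=\frac1{K!}\sum_{s=0}^K(-1)^{K-s}\psi_i^{(K-s)}(\tau)f_i^{(s)}(\tau),\qquad
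\hat\Gamma=n^{-1}\sum_{i=1}^n\kappa_i\otimes F_i(\tau_i).
\end{equation}
Reject $H_0$ when $\|\hat\Gamma\|$ exceeds $\alpha^{-1}$ times the right-hand side of \eqref{eq:risk}.
\end{step}

Since $\delta^3/1600<Nh\le\delta^3/800$, we have $1\le r\le1600/\delta^3$. For small $h$,
\begin{equation}\label{eq:K}
Kh\ge1-3\delta\ \text{ in case (a)},\qquad Kh\ge1/25600\ \text{ in case (b)}.
\end{equation}
Also $A_S\succeq e^{-\delta}(1-\delta)I/N$, so that
\begin{equation}\label{eq:wjj}
|w_{jk}|\le1/r\qquad(j,k\in S).
\end{equation}
Thus $A_S^{-1/2}A_TA_S^{-1/2}$ has trace less than one when $|T|<r$, and the inverses in Step 3 exist.

\begin{remark}
The expression for $F_i$ is the functional introduced by \citet{dBF73} for spline approximation. Its derivative in $\tau$ reduces to a single term, which allows $\tau_i$ and $\psi_i$ to be computed from the same data. The procedure is designed to establish the rate. Its cut-off is conservative, and we make no claim about the cost of finding the partition in Step 1.
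\end{remark}

\section{Appendix A}
\subsection{Splitting the design}
We use Corollary 1.5 of \citet{MSS15}, with two parts. It states that if $\sum_iz_iz_i^\T=I$ and $\|z_i\|^2\le\gamma$, then the indices can be divided into two sets, on each of which $\|\sum z_iz_i^\T\|\le(2^{-1/2}+\gamma^{1/2})^2$. Matrix norms are operator norms throughout. The following iteration is standard; see \citet{NOU16}.

\begin{lemma}\label{lem:split}
Let $0<\delta\le1/2$ and $\max_i\|u_i\|^2\le h$, and let $B$ be a power of two with $Bh\le\delta^2/800$. There is a partition of $\{1,\ldots,n\}$ into $B$ sets $S$, each satisfying $e^{-\delta}I\preceq BA_S\preceq e^{\delta}I$.
\end{lemma}

\begin{proof}
We bisect repeatedly, starting from $\sum_iu_iu_i^\T=I$. Suppose that a set $S$ obtained after $k<\log_2B$ bisections satisfies $2^kA_S\succeq e^{-\delta}I$. The vectors $A_S^{-1/2}u_i$ $(i\in S)$ have squared norm at most $\gamma_k=2^{k+1}h\le1/3200$. The quoted result gives two halves whose matrices are at most $(1+4\gamma_k^{1/2})A_S/2$. As these matrices add up to $A_S$, both lie between $\exp(-8\gamma_k^{1/2})A_S/2$ and $\exp(8\gamma_k^{1/2})A_S/2$. Finally,
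\[
\sum_{k<\log_2B}8\gamma_k^{1/2}\le28(Bh)^{1/2}\le\delta,
\]
which maintains the induction hypothesis and gives the result.
\end{proof}

\subsection{Sums indexed by graphs}
Graphs may have loops and multiple edges. A bridge is an edge whose removal disconnects the graph.

\begin{lemma}\label{lem:graph}
Consider a finite connected graph with roots $o$ and $o'$, possibly equal, in which every bridge separates $o$ from $o'$. Let each edge $e=(v,v')$ carry an $n\times n$ matrix $M_e$. Let $M(i,i')$ be the sum of $\prod_eM_e(j_v,j_{v'})$ over all labellings of the vertices by $\{1,\ldots,n\}$ with $j_o=i$ and $j_{o'}=i'$. Then $\|M\|\le\prod_e\|M_e\|$.
\end{lemma}

\begin{proof}
We use the following case of Theorem 6 of \citet{MS12}. If the tree of two-edge-connected components of a connected graph has exactly two leaves, then the sum over all labellings has absolute value at most $n\prod_e\|M_e\|$.

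Given unit vectors $y$ and $z$, attach one new vertex to $o$ by the matrix $n^{-1/2}1y^\T$, and another to $o'$ by $n^{-1/2}z1^\T$. Both matrices have norm one. Every bridge of the enlarged graph separates the new vertices, so its tree of components is a path. The sum over its labellings is $ny^\T Mz$, and the result follows.
\end{proof}

We also use Schur's inequality for the entrywise product: $\|M\circ M'\|\le\max_jM_{jj}\|M'\|$ when $M$ is positive semi-definite.

\subsection{The polynomial supplied by one block}
\begin{lemma}\label{lem:block}
In either case of Theorem~\ref{thm:upper}, suppose that $m\in\mathcal M$ and write
\[
\psi_{ib}(m_i-x)=x^r+\sum_{s=1}^r\xi_{ibs}x^{r-s}\qquad(i\notin b).
\]
The $\xi_{ibs}$ are functions of the errors in block $b$, and for $1\le s\le r$:
\begin{enumerate}
\item[(i)] $\E(\xi_{ibs})=0$ and $\xi_{ib1}=r(\hat m_{ib}-m_i)$;
\item[(ii)] for each block $b'\ne b$, the covariance matrix of $(\xi_{ibs})_{i\in b'}$ has norm at most $C$;
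\item[(iii)] $\E(\xi_{ibs}^{2r})\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta_i=\tilde m_i-m_i=\sum_{k\in S'}v_{ik}\eta_k$. Then $Z_j=\eta_j-\Delta_j$ and
\begin{equation}\label{eq:xi}
\xi_{ibs}=\binom rs\sum_{q=0}^s\binom sq\Delta_i^{s-q}U_{iq}.
\end{equation}
Since $\Delta_j$ is linear in $u_j$, we have $\sum_{j\in S\setminus T}w^T_{ij}\Delta_j=\Delta_i$. Condition on the errors in $S'$, and sum over $j_q,\ldots,j_1$ in that order. This shows that $U_{iq}$ has conditional mean $(-\Delta_i)^q$, so \eqref{eq:xi} has mean zero. The same identity with $T=\varnothing$ gives $\xi_{ib1}=r\sum_{j\in S}w_{ij}\eta_j$. This proves (i).

For (ii) and (iii), fix a block $b'\ne b$. The matrix $W=(w_{jk})_{j,k\in S}$ is an orthogonal projection. The three matrices
\begin{equation}\label{eq:three}
(w_{ij})_{i\in b',j\in S},\qquad(v_{ik})_{i\in b',k\in S'},\qquad(v_{jk})_{j\in S,k\in S'}
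\end{equation}
have squared norms at most $e^{2\delta}/\delta$. For example, the first has squared norm at most $\|A_{b'}\|\|A_S^{-1}\|$. Extend all four matrices by zeros to size $n\times n$.

\emph{Expansion into walks.} The Neumann series for $(A_S-A_T)^{-1}$ gives
\begin{equation}\label{eq:neumann}
w^T_{ij}=w_{ij}+\sum_{\ell\ge1}\ \sum_{k_1,\ldots,k_\ell\in T}w_{ik_1}w_{k_1k_2}\cdots w_{k_\ell j}.
\end{equation}
By \eqref{eq:wjj}, this converges absolutely when $|T|<r$. We represent $\Delta_i^{s-q}U_{iq}$ by graphs, starting from a root labelled $i$ and vertices $1,\ldots,q$ labelled $j_1,\ldots,j_q$.

First insert \eqref{eq:neumann} for each weight. A term for the $p$th weight is a walk from the root to vertex $p$, with intermediate stops among $1,\ldots,p-1$. Draw a new edge for each step. The first edge carries the first matrix in \eqref{eq:three}. The others, which we call inner edges, carry $W$. For each $p$ there are at most $(r-1)^\ell$ walks with $\ell$ inner edges, where $0^0=1$.

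Next expand $Z_j=\eta_j-\sum_kv_{jk}\eta_k$. The second term prolongs the corresponding walk by an edge to a new vertex. Each factor $\Delta_i$ contributes a walk of one edge from the root to a new vertex. Finally, for each choice of walks, remove the restriction to distinct indices by expanding $\prod_{p<p'}(1-1_{\{j_p=j_{p'}\}})$. This identifies some non-root vertices.

Each resulting graph has at most $2r+1$ vertices and is a union of $s$ edge-disjoint walks from the root, with a factor $\eta$ at the end of each walk. Each choice of walks in \eqref{eq:neumann} produces at most $C$ graphs, with coefficients bounded by $C$.

\emph{Taking expectations.} For (ii), multiply two expansions with separate roots labelled $i$ and $i'$. For (iii), multiply $2r$ expansions with a common root. Apply the moment--cumulant formula to the product of the errors. A joint cumulant vanishes unless it involves at least two factors and all their indices agree. Each surviving term therefore identifies the endpoints of the walks in classes of size at least two, and attaches to each class a loop carrying a diagonal matrix of cumulants.

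These cumulants have order at most $2r^2$. They are bounded by $C$ under Condition~\ref{c:exp}, and also under Condition~\ref{c:var} when $r=1$. In the covariance in (ii), the terms in which no class meets both expansions cancel. Thus in both cases all the remaining graphs are connected.

Suppose that a bridge cuts off a set of vertices containing no root. Every vertex lies on a walk, so some walk enters this set through the bridge. It cannot leave, and so it ends there. Its endpoint is shared with another walk, which must also cross the bridge. This contradicts edge-disjointness. Hence Lemma~\ref{lem:graph} applies.

\emph{Summing the series.} If $p\ge3$ inner edges join the same two distinct vertices, replace them by two edges carrying $W$ and the entrywise power $W^{\circ(p-1)}$. This preserves the sum and creates no bridge. By Schur's inequality and \eqref{eq:wjj}, $\|W^{\circ(p-1)}\|\le r^{-(p-2)}$. On an inner edge that is a loop, replace $W$ by its diagonal, which has norm at most $1/r$.

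The numbers of vertices and of non-inner edges are at most $C$. Lemma~\ref{lem:graph} therefore bounds the norm of a term with $\ell$ inner edges in total by $Cr^{-\ell}$. There are at most $2r^2$ walks, so the sum of these bounds is at most
\[
C\Big\{\sum_{\ell\ge0}(r-1)^\ell r^{-\ell}\Big\}^{2r^2}=Cr^{2r^2}.
\]
As $r\le1600/\delta^3$, this proves (ii). It also proves (iii), where the matrix being bounded is diagonal with entries $\E(\xi_{ibs}^{2r})$.
\end{proof}

\section{Appendix B}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}
\subsubsection{Preliminaries and the parametric term}
Choose $\sigma_0>0$, depending only on $\sigma$, so that $\sigma_0V$ satisfies both conditions in each of two cases: $V$ has a density at most $78$ times the standard normal density, or $V$ is centred normal with variance at most $2$. We express the responses in units of $\sigma_0$. The only effect is to replace $\omega$ by $N(0,2\sigma_0^2)$.

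Let $x_i=i/n$. For an integer $n_1\in[n/4,n/2]$, put $\bar\kappa=n^{-1}\sum_{i\le n_1}\kappa_i$. Evaluation at zero is a functional of norm one, and at least $n/4$ points have $x_j\ge3/4$. Hence
\begin{equation}\label{eq:kbar}
\|\bar\kappa\|\ge n^{-2}\sum_{i\le n_1<j}(e^{-x_i^2}-e^{-x_j^2})\ge(e^{-1/4}-e^{-9/16})/16 .
\end{equation}
If the $\eps_i$ have characteristic function $\phi$ for $i\le n_1$ and $\tilde\phi$ for $i>n_1$, then $\Gamma=\bar\kappa\otimes(\phi-\tilde\phi)$. By the mean value theorem,
\begin{equation}\label{eq:gauss}
\|e^{-vt^2/2}-e^{-v't^2/2}\|\ge c|v-v'|\qquad(0\le v,v'\le2).
\end{equation}

Take the model with an intercept only, whose leverages are $1/n$, and let $m=0$ and $n_1=\lfloor n/2\rfloor$. Compare standard normal errors with normal errors whose first $n_1$ variances are $1+n^{-1/2}$. The Kullback--Leibler divergence is at most $1/8$, so by Pinsker's inequality a level $\alpha$ test has power at most $\alpha+1/4<1-\alpha$. With \eqref{eq:kbar} and \eqref{eq:gauss}, this gives
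\begin{equation}\label{eq:param}
\rho(n,h)\ge cn^{-1/2}.
\end{equation}

Put $J=\lceil1/h\rceil$. As $J\le1/h+1$, it remains to prove that $\rho(n,h)\ge c(c/J)^{J/2}$. If $n<2J$, this follows from \eqref{eq:param}. Otherwise let $n_1=J\lfloor n/(2J)\rfloor$, which lies in $[n/4,n/2]$. Divide the first $n_1$ points into consecutive groups of size $J$, and let the remaining points form one last group. Let $G$ consist of the group indicators. Its leverages are $1/J$ for $i\le n_1$, and $1/(n-n_1)\le2/n\le1/J$ for $i>n_1$.

\subsubsection{Two mixtures that coincide}
For $|\mu|\le1$, let
\[
Q_\mu=\frac{1+\mu}2N(1,1/2)+\frac{1-\mu}2N(-1,1/2).
\]
This law has mean $\mu$. Since $(y-\mu)^2/2\le(y\mp1)^2+4$, its density is at most $2^{1/2}e^4<78$ times that of $N(\mu,1)$. With $p_0=1/200$, we may therefore write
\begin{equation}\label{eq:decomp}
N(\mu,1)=p_0Q_\mu+(1-p_0)R_\mu,
\end{equation}
where $R_\mu$ is a probability law with mean $\mu$ and density at most twice that of $N(\mu,1)$. After centring, both $Q_\mu$ and $R_\mu$ are admissible error laws.

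Let $M=J+1$, and let $\zeta_1,\ldots,\zeta_M$ be independent uniform signs with average $\bar\zeta$. Let $\nu_\pm$ be the law of $\bar\zeta$ given $\prod_j\zeta_j=\pm1$. For any function $f$,
\begin{equation}\label{eq:parity}
\int f\,d(\nu_+-\nu_-)=2\,\E\{f(\bar\zeta)\zeta_1\cdots\zeta_M\}.
\end{equation}
This vanishes for polynomials of degree at most $J$. As $Q_\mu$ is affine in $\mu$,
\begin{equation}\label{eq:match}
\int Q_\mu^{\otimes J}\,d\nu_+(\mu)=\int Q_\mu^{\otimes J}\,d\nu_-(\mu).
\end{equation}

We now draw a regression model at random. The responses in the last group are standard normal. Independently for each other group, draw $\mu_+\sim\nu_+$, $\mu_-\sim\nu_-$ and $J$ labels, all independently. Each label is $Q$ with probability $p_0$ and $R$ otherwise. The group mean $\mu$ is $\mu_+$ if all $J$ labels are $Q$, and is $\mu_-$ otherwise. Given these choices, the responses are independent, with law $Q_\mu$ or $R_\mu$ according to their labels. Every model so drawn has $m\in\mathcal M$ and independent, centred, admissible errors.

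By \eqref{eq:match}, the marginal law of the responses is unchanged if $\mu_-$ is always used. By \eqref{eq:decomp}, the marginal law of a group is then $\int N(\mu,1)^{\otimes J}d\nu_-(\mu)$. The data thus have exactly the law of a mixture of null models with standard normal errors. In particular, every level $\alpha$ test has average rejection probability at most $\alpha$ over our random model.

\subsubsection{The size of the dependence}
The centred version of $Q_\mu$ has characteristic function $\phi_\mu(t)=e^{-t^2/4-\ii t\mu}(\cos t+\ii\mu\sin t)$. By \eqref{eq:parity},
\[
A(t)=\int e^{-\ii t\mu}\,d(\nu_+-\nu_-)(\mu)=2\{-\ii\sin(t/M)\}^M .
\]
Therefore $D=\int\phi_\mu\,d(\nu_+-\nu_-)$ equals $e^{-t^2/4}\{A(t)\cos t-A'(t)\sin t\}$, and
\[
|D(t)|=2e^{-t^2/4}\,|\sin(t/M)|^J\,|\sin(Jt/M)|.
\]
On the interval $[M^{1/2}/2,M^{1/2}]$ we have $\sin(t/M)\ge M^{-1/2}/4$, and both $e^{-t^2/4}$ and the density of $\omega$ are at least $e^{-CM}$. The integral of $\sin^2(Jt/M)$ over this interval is at least $c$. It follows that $\|D\|\ge(c/J)^{J/2}$.

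Write the random element $\Gamma$ as $\Gamma_-+\Gamma'$, where $\Gamma_-$ is computed with the same labels but with $\mu_-$ in every group. Given the $\mu_-$, the characteristic functions entering $\Gamma_-$ are independent, and have mean $e^{-t^2/2}$ by \eqref{eq:decomp}. Thus $\E(\Gamma_-)=0$ and $\E\|\Gamma_-\|^2\le4/n$.

The element $\Gamma'$ is a sum of at most $n/(2J)$ independent terms. Each has norm at most $4J/n$ and is non-zero with probability at most $p_0^J$. Hence $\E\|\Gamma'-\E\Gamma'\|^2\le8Jp_0^J/n\le1/n$. Moreover $\E(\Gamma')=p_0^J\bar\kappa\otimes D$. Combining these facts,
\[
\gamma=\|\E\Gamma\|\ge(c/J)^{J/2},\qquad\E\|\Gamma-\E\Gamma\|\le3n^{-1/2}.
\]

If $\gamma<24n^{-1/2}$, then $\rho(n,h)\ge c\gamma$ by \eqref{eq:param}. Otherwise Markov's inequality shows that, with probability at least $3/4$, the random model has $\theta^{1/2}\ge\gamma/2$, and so belongs to $H_1$. A test detecting $\gamma/2$ would then have average rejection probability at least $3(1-\alpha)/4>\alpha$, which is impossible. Thus $\rho(n,h)\ge\gamma/2$, and the theorem is proved. \qed

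\subsection{Proof of Theorem~\ref{thm:upper}}
\subsubsection{Decomposition of $\hat\Gamma$}
Write $\psi_i(m_i-x)=x^K+\sum_{s=1}^K\Xi_{is}x^{K-s}$. Evaluating \eqref{eq:F} at $m_i$ gives
\[
F_i(m_i)=\Phi(\eta_i)+\sum_{s=1}^K(-1)^s\frac{(K-s)!}{K!}\,\Xi_{is}\Phi^{(s)}(\eta_i).
\]
Consequently,
\begin{equation}\label{eq:split}
\hat\Gamma-\Gamma=V_0+\sum_{s=1}^K(-1)^s\frac{(K-s)!}{K!}V_s+n^{-1}\sum_{i=1}^n\kappa_i\otimes\{F_i(\tau_i)-F_i(m_i)\},
\end{equation}
where
\[
V_0=n^{-1}\sum_i\kappa_i\otimes\{\Phi(\eta_i)-\E\Phi(\eta_i)\},\qquad V_s=n^{-1}\sum_i\Xi_{is}\,\kappa_i\otimes\Phi^{(s)}(\eta_i).
\]
By independence, $\E\|V_0\|\le2n^{-1/2}$.

\subsubsection{The correction terms}
Fix a block $b'$ and $1\le s\le K$. For $i\in b'$,
\[
\Xi_{is}=\sum\ \prod_{b:s_b>0}\xi_{ibs_b},
\]
where the sum is over vectors $(s_b)_{b\ne b'}$ with entries in $\{0,\ldots,r\}$ and total $s$. Regard each summand as a random vector indexed by $i\in b'$.

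Different blocks are independent. By Lemma~\ref{lem:block}(i)--(ii), each summand is therefore centred, and its covariance matrix is an entrywise product of at most $s$ covariance matrices of norm at most $C$. By Schur's inequality, its norm is at most $C^s$. Summands with different supports $\{b:s_b>0\}$ are uncorrelated. Each support corresponds to at most $2^s$ summands, and the number of supports is at most $\sum_{j\le s}\binom Kj\le(eK/s)^s$. Hence the covariance matrix of $(\Xi_{is})_{i\in b'}$ has norm at most $(CK/s)^s$.

This vector is independent of the errors in $b'$. Conditioning on those errors and using \eqref{eq:deriv},
\[
\E\Big\|\sum_{i\in b'}\Xi_{is}\,\kappa_i\otimes\Phi^{(s)}(\eta_i)\Big\|^2\le(CK/s)^s\,|b'|\,4^{s+1}s!\le(CK)^s|b'|.
\]
Since $\sum_{b'}|b'|^{1/2}\le(Nn)^{1/2}$, we obtain $\E\|V_s\|\le(N/n)^{1/2}(CK)^{s/2}$. Now $K!/(K-s)!\ge(K!)^{s/K}\ge(K/e)^s$ and $N\le2K$. As $K$ is large when $h$ is small,
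\begin{equation}\label{eq:corr}
\sum_{s=1}^K\frac{(K-s)!}{K!}\E\|V_s\|\le(N/n)^{1/2}\sum_{s\ge1}(C/K)^{s/2}\le Cn^{-1/2}.
\end{equation}

\subsubsection{The remainder term}
On differentiating \eqref{eq:F}, consecutive terms cancel. Since $\psi_i$ has degree $K$, this leaves
\[
F_i'(\tau)=\psi_i(\tau)f_i^{(K+1)}(\tau)/K!.
\]
Put $D_i=|\tau_i-m_i|$. By \eqref{eq:deriv},
\begin{equation}\label{eq:rem}
\|F_i(\tau_i)-F_i(m_i)\|\le\frac{2^{K+1}\{(K+1)!\}^{1/2}}{K!}\,D_i\sup_{|x|\le D_i}|\psi_i(m_i-x)|.
\end{equation}

For each block $b$ not containing $i$, let $L_b=\max\{1,\max_{1\le s\le r}|\xi_{ibs}|^{1/s}\}$. These variables are independent, and Lemma~\ref{lem:block} gives
\[
\E(L_b^{2r})\le C,\qquad|\hat m_{ib}-m_i|\le L_b,\qquad|\psi_{ib}(m_i-x)|\le2^r\max(|x|,L_b)^r .
\]
Order them as $L_{(1)}\ge\cdots\ge L_{(2q-1)}$, where $q=N/2$. Because $\tau_i$ is a median, at least $q$ blocks satisfy $|\hat m_{ib}-m_i|\ge D_i$. Thus $D_i\le L_{(q)}$, and
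\[
D_i\sup_{|x|\le D_i}|\psi_i(m_i-x)|\le2^KL_{(q)}^{1+r(q-1)}\prod_{j=1}^qL_{(j)}^r\le2^K\prod_{j=1}^qL_{(j)}^{2r}\le2^K\prod_bL_b^{2r}.
\]
The last expression has expectation at most $C^K$. From \eqref{eq:rem} and $K!\ge(K/e)^K$,
\begin{equation}\label{eq:rem2}
\E\|F_i(\tau_i)-F_i(m_i)\|\le(C/K)^{K/2}.
\end{equation}

Take $a_0<1/25600$. In both cases, \eqref{eq:K} gives $Kh\ge a'$ for a constant $a'>a$. For small $h$ it follows that $(C/K)^{K/2}\le(Ch/a')^{a'/(2h)}\le h^{a/(2h)}$. Together with \eqref{eq:split}, \eqref{eq:corr} and \eqref{eq:rem2}, this proves \eqref{eq:risk}.

Let $\varepsilon_n$ denote the right-hand side of \eqref{eq:risk}. By Markov's inequality, the test that rejects when $\|\hat\Gamma\|>\varepsilon_n/\alpha$ has level $\alpha$. It has power at least $1-\alpha$ at each member of $H_1$ with $\theta^{1/2}\ge3\varepsilon_n/\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}
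For any fixed $c>0$,
\[
\log\{(ch_n)^{1/(2h_n)}\}=-\frac{\log n}{2\lambda}+\frac{\log n}{2\lambda\log\log n}\{\log\log\log n+\log(c\lambda)\}.
\]
The last term is $o(\log n)$ and tends to infinity. For $\lambda\ge1$, Theorem~\ref{thm:lower} therefore gives both $n^{1/2}\rho(n,h_n)\to\infty$ and $\rho(n,h_n)\ge n^{-1/(2\lambda)+o(1)}$.

Theorem~\ref{thm:upper} gives $\rho(n,h_n)\le Cn^{-1/2}+n^{-a/(2\lambda)+o(1)}$. Under Condition~\ref{c:exp}, choose $a\in(\lambda,1)$ if $\lambda<1$, and let $a$ increase to one otherwise. Under Condition~\ref{c:var}, take $a=a_0$. \qed

\subsection{Proof of Proposition~\ref{prop:plain}}
Put $z=\Pi\eta$, so that $e=\eps-z$ and $\E\|z\|^2\le Cd$. Let $\chi_i=\kappa_i\otimes\Phi'(\eps_i)$; these elements are independent and bounded. Taylor's theorem and \eqref{eq:deriv} give
\[
\E\|\hat\Gamma_0-\Gamma\|\le2n^{-1/2}+n^{-1}\E\Big\|\sum_iz_i\chi_i\Big\|+Cd/n .
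\]
As the covariance matrix of $z$ has bounded norm, $\E\|\sum_iz_i\E\chi_i\|\le Cn^{1/2}$. Further,
\[
\sum_iz_i(\chi_i-\E\chi_i)=\sum_{p=1}^d\Big(\sum_ju_{jp}\eta_j\Big)\Big\{\sum_iu_{ip}(\chi_i-\E\chi_i)\Big\}.
\]
Each factor on the right has bounded second moment, because $\sum_iu_{ip}^2=1$. The expected norm of the sum is thus at most $Cd$. This proves the first assertion of (a). Since $d/n\le h$, Markov's inequality gives $\bar\rho(n,h)\le C(n^{-1/2}+h)$.

By \eqref{eq:param}, it suffices to prove the lower bound when $n^{1/2}h$ exceeds a large constant. Use the units and the grouped design of \textsection~\ref{sec:lowerproof}. Its two leverage values then differ by at least $1/J-2/n\ge h/4$.

We need a consequence of the Gaussian Poincar\'e inequality, applied coordinatewise. Let $V\sim N(0,I)$, let $M$ be a matrix with $\|M\|\le2$, and let $\varphi_i$ be Hilbert-space-valued functions with $\|\varphi_i'\|\le C$. Then $\Psi=n^{-1}\sum_i\varphi_i\{(MV)_i\}$ satisfies
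\begin{equation}\label{eq:poincare}
\E\|\Psi-\E\Psi\|^2\le\sum_j\E\|\partial\Psi/\partial V_j\|^2\le C/n .
\end{equation}

Take standard normal errors and draw $m\sim N(0,I)$. The marginal law of $Y$ is $N(0,2I)$, which belongs to $H_0$. Averaged over $m$, the variable $\eps_i$ has law $N(0,2-\Pi_{ii})$. Thus $\|\E\Gamma\|\ge ch$ by \eqref{eq:kbar} and \eqref{eq:gauss}. By \eqref{eq:poincare} with $M=I-\Pi$, the model has $\theta^{1/2}\ge ch/2$, and so belongs to $H_2$, with probability at least $3/4$. As at the end of \textsection~\ref{sec:lowerproof}, this gives $\bar\rho(n,h)\ge ch/2$.

For (b), use the same design with $m=0$. Under standard normal errors, $e_i\sim N(0,1-\Pi_{ii})$. Hence $\|\E\hat\Gamma_0\|\ge ch$, and by \eqref{eq:poincare} a level $\alpha$ cut-off for $T_n^{1/2}$ is eventually at least $ch/2$.

Now let $\eta_i\sim N\{0,(1-\Pi_{ii})^{-1}\}$. This is a member of $H_1$ with $\theta^{1/2}\ge ch$. The variances are constant within groups, so every residual is standard normal and $\E(\hat\Gamma_0)=0$. By \eqref{eq:poincare}, $\E(T_n)\le C/n$. The power is therefore eventually at most $C/(nh^2)$, which tends to zero. \qed

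\end{document}
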